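# A Short Convergence Proof for Incremental Constraint Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Bertsekas proved that the incremental constraint projection method converges almost surely to the solution of a strongly monotone variational inequality over an intersection of $m$ closed convex sets. Their theorem covers random and cyclic sampling. It assumes mean square Lipschitz samples that are unbiased over an iteration or a cycle, linearly regular constraints, and suitably diminishing stepsizes. We prove both cases by one short argument. All errors are bounded in terms of the length of the path traveled during a cycle, and this length is then eliminated by completing a square. For small constant stepsizes, the argument reduces the dependence on $m$ of the cyclic error bound from $m^3$ to $m^2$. With one further argument, we show that almost sure convergence holds without linear regularity.

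**Key words:** variational inequalities, random projection, cyclic projection, incremental method, stochastic approximation, linear regularity.

## 1 Introduction

Let $X_1,\dots,X_m$ be closed convex subsets of $\Re^n$ with nonempty intersection $X$, and let $F:\Re^n\mapsto\Re^n$ be strongly monotone and Lipschitz continuous. The associated variational inequality (VI) asks for the unique $x^*\in X$ such that

$$F(x^*)'(x-x^*)\ge 0,\qquad \forall\ x\in X. \tag{1}$$

Wang and Bertsekas [WaB15] proposed to solve it with the *incremental constraint projection algorithm*

$$z_k=x_k-\alpha_k f(x_k,v_k),\qquad x_{k+1}=z_k-\beta_k\,(z_k-\Pi_{w_k}z_k), \tag{2}$$

where $f(x_k,v_k)$ is a sample of $F(x_k)$ and $\Pi_{w_k}$ is the projection on the single set $X_{w_k}$. Their main theorem states that, under Assumptions 1-3 below, $x_k$ converges almost surely to $x^*$ both for random sampling (their Prop. 1) and for cyclic sampling (their Prop. 5). Our references to their statements and bounds follow the 2012 report version.

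The purpose of this paper is to give a simpler proof of this theorem. The difficulty lies mainly in the cyclic case, where the samples in a cycle represent $F$ and $X$ only collectively, while the iterate moves between samples. In [WaB15] this movement is estimated in terms of the distance to $X$ (their Lemma 6). The progress of the projections is bounded below in terms of the same distance (Lemma 7). The two estimates are then balanced using auxiliary small parameters (Lemma 8), and the movement is estimated once more to handle the iterates inside a cycle.

Our observation is that *the movement does not need to be estimated*. Let $\ell$ be, up to a weight, the length of the path traveled in a cycle. Every error is controlled linearly by $\ell$, including the error due to infeasibility, since the path visits each set $X_i$. On the other hand, each step of the algorithm contributes a negative multiple of its squared length to the squared distance from $x^*$. The net effect has the form $a\ell-b\ell^2$, which is at most $a^2/4b$ whatever the value of $\ell$. Random sampling is the case of a cycle with one iteration. For that case alone the original proof is already fairly short, so the gain is that the cyclic case now costs no more than the random one.

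Several of our ingredients are known. Random feasibility steps were analyzed for convex minimization by Nedić [Ned11]. From [WaB15] we keep the grouping into cycles, the supermartingale argument, the completion of a square (done there in the distance to $X$), and the elementary estimates of their Lemmas 1(a) and 2-5, which we reprove in the form needed. Comparing displacement within a cycle with a sum of squared steps is classical for cyclic projections ([GPR67], [BaB96], [DeH08]) and coordinate descent [BeT13], and it underlies Lemma 7 of [WaB15]. Here we apply this comparison to the operator steps and the projection steps together, and let it absorb all the errors at once.

Among later works, the closest is [WaB16], which unifies several sampling schemes for convex optimization through a convergence theorem for two coupled processes, the optimality error and the feasibility error (see also [WCLG15]). Our proof needs only the first process. Bianchi and Hachem [BiH16] treat independent samples by means of differential inclusions, assuming linear regularity. Iusem, Jofré, and Thompson [IJT19] and Chakraborty and Nedić [ChN25] study random feasibility steps for wider classes of VIs. For deterministic methods of hybrid steepest descent type, it is known that linear regularity is not needed ([Yam01], [CRZ18]). We have not found the corresponding result for algorithm (2), and we prove it in Section 3.3.

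Section 2 contains the assumptions and two elementary lemmas. Section 3.1 proves the theorem. Sections 3.2 and 3.3, which are not needed for that proof, give error bounds and remove linear regularity.

We write $x'$ for the transpose and $\|x\|$ for the Euclidean norm of $x$, and $\Pi$ for the projection on $X$. The distances from $x$ to $X$ and to $X_i$ are $\mathrm d(x)$ and $\mathrm d_i(x)$. The starting point and the stepsizes are deterministic, and $\mathcal F_k$ is the $\sigma$-field generated by $v_j,w_j$, $j<k$. Relations between random variables hold with probability 1.

## 2 Assumptions and Preliminaries

Our proof leads to a recursion for the squared error, to which we apply the following classical result of Robbins and Siegmund [RoS71].

**Theorem 1** *Let $Y_t,u_t,a_t,b_t$ be nonnegative random variables adapted to a filtration $\{\mathcal G_t\}$, with $\sum_t(a_t+b_t)<\infty$ and*

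$$\mathbf E[Y_{t+1}\mid\mathcal G_t]\le(1+a_t)Y_t-u_t+b_t,\qquad \forall\ t\ge0.$$

*Then, with probability 1, $Y_t$ has a finite limit and $\sum_t u_t<\infty$.*

The assumptions are those of [WaB15], except that we omit their condition $\limsup_k\beta_k<2$ for cyclic sampling. As in that paper, conditions stated for all $x,y$ refer to the conditional distribution of the samples, so vectors determined by the conditioning history may be substituted for $x,y$.

**Assumption 1** *There are $\sigma,L,B>0$ such that for all $x,y\in\Re^n$ and $k\ge0$,*

$$\big(F(x)-F(y)\big)'(x-y)\ge\sigma\|x-y\|^2,\qquad \mathbf E\big[\|f(x,v_k)-f(y,v_k)\|^2\mid\mathcal F_k\big]\le L^2\|x-y\|^2,$$

$$\|F(x^*)\|\le B,\qquad \mathbf E\big[\|f(x^*,v_k)\|^2\mid\mathcal F_k\big]\le B^2.$$

**Assumption 2 (Linear Regularity)** *There is $\eta>0$ such that $\mathrm d^2(x)\le\eta\max_i \mathrm d_i^2(x)$ for all $x\in\Re^n$.*

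**Assumption 3** *The stepsizes $\alpha_k\in(0,1)$ and $\beta_k\in(0,2)$ satisfy, with $\gamma_k=\beta_k(2-\beta_k)$,*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\frac{\alpha_k^2}{\gamma_k}<\infty.$$

**Assumption 4 (Random Sampling)** *There is $\rho\in(0,1]$ such that for all $k$, $i$, and $x$,*

$$\mathbf P(w_k=i\mid\mathcal F_k)\ge\rho/m,\qquad\mathbf E[f(x,v_k)\mid\mathcal F_k]=F(x).$$

**Assumption 5 (Cyclic Sampling)** *In each cycle $k=tm,\dots,(t+1)m-1$, the stepsizes are constant, the indexes $w_k$ form a possibly random permutation of $1,\dots,m$, and*

$$\frac1m\sum_{k=tm}^{(t+1)m-1}\mathbf E[f(x,v_k)\mid\mathcal F_{tm}]=F(x),\qquad\forall\ x\in\Re^n.$$

To treat the two sampling schemes together, we set

$$s=1,\quad \kappa=\sqrt{m\eta/\rho}\quad\text{(random)},\qquad\qquad s=m,\quad\kappa=\sqrt\eta\quad\text{(cyclic)},$$

and call $K_t=\{ts,\dots,(t+1)s-1\}$ the $t$th *block*. Its starting point is $y_t=x_{ts}$, and its stepsizes are $\bar\alpha_t,\bar\beta_t$, with $\bar\gamma_t=\bar\beta_t(2-\bar\beta_t)\in(0,1]$. We write $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_{ts}]$, and denote the conditional mean square norm by $\|\xi\|_t=\mathbf E_t[\|\xi\|^2]^{1/2}$.

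By a translation, we assume in the lemmas and in all proofs that $x^*=0$. We define

$$r_t=\|y_t\|^2,\qquad g_k=f(x_k,v_k),\qquad p_k=z_k-\Pi_{w_k}z_k,\qquad \ell_t=\sum_{k\in K_t}\big(\alpha_k\|g_k\|+2\|p_k\|\big).$$

The algorithm moves by the steps $-\alpha_kg_k$ and $-\beta_kp_k$, with $\beta_k<2$. The triangle inequality therefore gives

$$\|x_k-y_t\|\le\ell_t,\qquad\|z_k-y_t\|\le\ell_t,\qquad \mathrm d_{w_k}(y_t)\le\|(z_k-p_k)-y_t\|\le\ell_t,\qquad k\in K_t. \tag{3}$$

The first lemma supplies the negative quadratic term in $\ell_t$. It holds along every sample path.

**Lemma 1** *We have $\|x_{k+1}\|\le\|x_k\|+\alpha_k\|g_k\|$ for all $k$, and*

$$r_{t+1}\le r_t-2\bar\alpha_t\sum_{k\in K_t}g_k'z_k-\frac{\bar\gamma_t}{5s}\,\ell_t^2,\qquad\forall\ t\ge0. \tag{4}$$

*Proof.* Since $0\in X_{w_k}$, the optimality condition for the projection gives $p_k'z_k\ge\|p_k\|^2$. Hence

$$\|x_{k+1}\|^2=\|z_k-\beta_kp_k\|^2\le\|z_k\|^2-\gamma_k\|p_k\|^2,$$

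which implies the first assertion. Expanding $\|x_k\|^2=\|z_k+\alpha_kg_k\|^2$, we obtain

$$\|x_{k+1}\|^2\le\|x_k\|^2-2\alpha_kg_k'z_k-\alpha_k^2\|g_k\|^2-\gamma_k\|p_k\|^2.$$

Now add over $K_t$, and use $\gamma_k\le1$ and the Cauchy-Schwarz inequality $\ell_t^2\le5s\sum_{k\in K_t}(\alpha_k^2\|g_k\|^2+\|p_k\|^2)$. ■

The second lemma bounds the samples within a block. Let $\theta=\sup_k(1+\alpha_kL)^{s-1}$, which is finite for bounded stepsizes and equals 1 for random sampling.

**Lemma 2** *Under Assumption 1, for all $k\in K_t$,*

$$\|g_k\|_t\le L\|x_k\|_t+B\le\theta\,(L\|y_t\|+B).$$

*Proof.* The first inequality follows by writing $g_k=\big(f(x_k,v_k)-f(0,v_k)\big)+f(0,v_k)$ and conditioning first on $\mathcal F_k$. Together with the first assertion of Lemma 1, it gives

$$L\|x_{k+1}\|_t+B\le(1+\alpha_kL)(L\|x_k\|_t+B),$$

and the second inequality follows by induction. ■

The same recursion shows that $x_k$, $g_k$, and $z_k$ have finite second moments. So does $\ell_t$, since $\|p_k\|\le\|z_k\|$.

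## 3 Convergence of Random and Cyclic Projection Algorithms

### 3.1 Almost Sure Convergence

The following proposition contains both Prop. 1 and Prop. 5 of [WaB15].

**Proposition 1 (Convergence of Random and Cyclic Projection Algorithms)** *Let Assumptions 1-3 hold, together with Assumption 4 or Assumption 5. Then the sequence $\{x_k\}$ of algorithm (2) converges almost surely to $x^*$.*

*Proof.* Fix a block $t$, and let $y=y_t$ and $\lambda=\|\ell_t\|_t$. We first note that

$$\mathrm d(y)\le\kappa\lambda.$$

Indeed, with cyclic sampling every set is used in the block, so Eq. (3) gives $\max_i\mathrm d_i(y)\le\lambda$. With random sampling it gives $\lambda^2\ge\mathbf E_t[\mathrm d^2_{w_t}(y)]\ge(\rho/m)\max_i\mathrm d_i^2(y)$. In both cases the claim follows from Assumption 2. By strong monotonicity and the relation $F(0)'\Pi y\ge0$ [cf. Eq. (1)], we then have

$$F(y)'y\ \ge\ \sigma r_t+F(0)'(y-\Pi y)\ \ge\ \sigma r_t-\kappa B\lambda. \tag{5}$$

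Next we write, for $k\in K_t$,

$$g_k'z_k=f(y,v_k)'y+\big(g_k-f(y,v_k)\big)'y+g_k'(z_k-y),$$

and apply $\mathbf E_t$. The first terms add up over the block to $sF(y)'y$. The second term has mean at least $-L\|y\|\lambda$, by Assumption 1 and Eq. (3). The third has mean at least $-\theta(L\|y\|+B)\lambda$, by the Cauchy-Schwarz inequality, Lemma 2, and Eq. (3). Using Eq. (5), we obtain

$$\sum_{k\in K_t}\mathbf E_t[g_k'z_k]\ge s(\sigma r_t-C\lambda),\qquad\text{where}\quad C=(1+\theta)L\|y\|+(\kappa+\theta)B.$$

We substitute this in Eq. (4) and maximize over $\lambda$:

$$\begin{aligned}\mathbf E_t[r_{t+1}]&\le(1-2s\sigma\bar\alpha_t)r_t+2s\bar\alpha_tC\lambda-\frac{\bar\gamma_t}{5s}\lambda^2\\&\le(1-2s\sigma\bar\alpha_t)r_t+\frac{5s^3\bar\alpha_t^2}{\bar\gamma_t}\,C^2\\&\le(1-2s\sigma\bar\alpha_t)r_t+\frac{10s^3\bar\alpha_t^2}{\bar\gamma_t}\Big((1+\theta)^2L^2r_t+(\kappa+\theta)^2B^2\Big).\end{aligned} \tag{6}$$

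Since $\sum_t\bar\alpha_t^2/\bar\gamma_t<\infty$, Theorem 1 shows that $r_t$ converges and $\sum_t\bar\alpha_tr_t<\infty$. Since $\sum_t\bar\alpha_t=\infty$, the limit is 0.

It remains to consider the iterates inside the blocks. By Lemma 2,

$$\mathbf E\left[\sum_t\sum_{k\in K_t}\frac{\alpha_k^2\|g_k\|^2}{1+r_t}\right]\le\theta^2(L^2+B^2)\sum_k\alpha_k^2<\infty.$$

As $r_t\to0$, this implies that $\alpha_kg_k\to0$. By Lemma 1, $\max_{k\in K_t}\|x_k\|\le\|y_t\|+\sum_{k\in K_t}\alpha_k\|g_k\|\to0$. ■

### 3.2 Convergence Rate and Constant Stepsize Error Bound

The derivation of Eq. (6) did not use the summability conditions of Assumption 3. Thus the stopping argument of [NeB01] and [WaB15] yields error bounds for constant as well as diminishing stepsizes.

**Proposition 2 (Error Bounds)** *Let Assumptions 1 and 2 hold, together with Assumption 4 or Assumption 5. Suppose that $\beta_k\in(0,2)$, $\sum_k\alpha_k=\infty$, and $0<\alpha_k\le\sigma\gamma_k/(90s^2L^2)$ for all $k$.*

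*(a) Given $\epsilon>0$, let*

$$\delta_k=\frac{10s^2\alpha_k}{\sigma\gamma_k}\big(9L^2\epsilon+(\kappa+2)^2B^2\big),$$

*and let $N$ be the first multiple of $s$ with $\|x_N-x^*\|^2\le\epsilon+\delta_N$. Then $N$ is finite with probability 1, and*

$$\mathbf E\left[\sum_{k=0}^{N-1}\alpha_k\right]\le\frac{\|x_0-x^*\|^2}{2\sigma\epsilon}.$$

*(b) If $\alpha_k\equiv\alpha$ and $\gamma_k\equiv\gamma$, then with probability 1,*

$$\liminf_{k\to\infty}\|x_k-x^*\|^2\le\frac{10s^2(\kappa+2)^2B^2\,\alpha}{\sigma\gamma}.$$

*Proof.* (a) Assumption 1 and unbiasedness imply that $F$ has Lipschitz constant $L$, so $\sigma\le L$. Hence $s\alpha_kL\le1/90$ and $\theta\le2$. With $q_t=s^2\bar\alpha_t/\bar\gamma_t$, Eq. (6) gives

$$\mathbf E_t[r_{t+1}]\le r_t-s\bar\alpha_t\Big((2\sigma-90L^2q_t)r_t-10(\kappa+2)^2B^2q_t\Big).$$

Since $90L^2q_t\le\sigma$, the expression in large parentheses is at least $2\sigma\epsilon$ when $r_t>\epsilon+\delta_{ts}$. Multiplying by the indicator of the event $\{ts<N\}$, taking expectations, and adding over $t$, we obtain $2\sigma\epsilon\,\mathbf E[\sum_{k<N}\alpha_k]\le r_0$. Because $\sum_k\alpha_k=\infty$, $N$ is finite.

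(b) The argument of part (a) can be started at any block, so $r_t\le\epsilon+\delta_0$ infinitely often. Now let $\epsilon\downarrow0$ along a sequence. ■

For fixed $\eta$, $\rho$, and $B$, the bound in part (b) is $O\big(m^2\alpha/(\sigma\gamma)\big)$ for cyclic sampling, compared with $O\big(m^3\alpha/(\sigma\gamma)\big)$ in Prop. 7 of [WaB15]. For random sampling it is $O\big(m\alpha/(\sigma\gamma)\big)$. This is the order of their Prop. 3, which has smaller numerical constants and allows a wider range of stepsizes.

### 3.3 Extension to Constraints Without Linear Regularity

Assumption 2 was used only to obtain Eq. (5). By compactness, a similar inequality always holds outside any given neighborhood of $x^*$. We combine this fact with a last exit argument, of a kind that is familiar in stochastic approximation and in the analysis of hybrid steepest descent methods (cf. [Mai08]).

**Proposition 3 (Convergence Without Linear Regularity)** *Let Assumptions 1 and 3 hold, together with Assumption 4 or Assumption 5. Then the sequence $\{x_k\}$ of algorithm (2) converges almost surely to $x^*$.*

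*Proof.* Fix $\epsilon>0$ and let $e(x)=\max_i\mathrm d_i(x)$. The set

$$\big\{x\mid\|x\|^2\ge\epsilon,\ \ F(0)'x+\tfrac\sigma2\|x\|^2\le0\big\}$$

is compact, and by Eq. (1) it does not meet $X$. Thus $e$ is bounded away from 0 on this set. By strong monotonicity, there is therefore $\Gamma\ge0$ such that

$$F(x)'x+\Gamma e(x)\ge\tfrac\sigma2\|x\|^2\qquad\text{whenever }\|x\|^2\ge\epsilon. \tag{7}$$

Also, Eq. (3) gives $e(y_t)\le(m/\rho)\mathbf E_t[\ell_t]$, where we take $\rho=1$ for cyclic sampling. Define

$$Q_t=s\big(L\|y_t\|+\Gamma m/\rho\big),\qquad H_t=\sum_{k\in K_t}g_k'y_t+Q_t\ell_t,\qquad G_t=Q_t+\sum_{k\in K_t}\|g_k\|.$$

Since $\mathbf E_t[\|g_k-f(y_t,v_k)\|]\le L\,\mathbf E_t[\ell_t]$ for $k\in K_t$, we have

$$\mathbf E_t[H_t]\ge s\big(F(y_t)'y_t+\Gamma e(y_t)\big). \tag{8}$$

This time we complete the square before taking expectations. From Eq. (4) and the relation $g_k'z_k\ge g_k'y_t-\|g_k\|\ell_t$,

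$$r_{t+1}-r_t\le-2\bar\alpha_tH_t+2\bar\alpha_tG_t\ell_t-\frac{\bar\gamma_t}{5s}\ell_t^2\le-2\bar\alpha_tH_t+\frac{5s\bar\alpha_t^2}{\bar\gamma_t}G_t^2.$$

Let $V_t=\log(1+r_t)$. By concavity, $V_{t+1}-V_t\le(r_{t+1}-r_t)/(1+r_t)$, so

$$V_{t+1}\le V_t-2\bar\alpha_th_t+\zeta_t, \tag{9}$$

where

$$h_t=\frac{\mathbf E_t[H_t]}{1+r_t},\qquad\zeta_t=-2\bar\alpha_t\,\frac{H_t-\mathbf E_t[H_t]}{1+r_t}+\frac{5s\bar\alpha_t^2}{\bar\gamma_t}\,\frac{G_t^2}{1+r_t}.$$

By Lemma 2 and $\|p_k\|\le\|z_k\|$, the norms $\|g_k\|_t$ and $\|\ell_t\|_t$ are at most a constant times $1+\|y_t\|$. Hence $\|H_t\|_t$ and $\mathbf E_t[G_t^2]$ are at most a constant times $1+r_t$. It follows that $h_t$ is bounded and that $\sum_t\zeta_t$ converges almost surely: the first parts of the $\zeta_t$ are martingale differences with summable second moments, and the second parts are nonnegative with summable means. Moreover, by Eqs. (7) and (8),

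$$h_t\ge\frac{s\sigma\epsilon}{2(1+\epsilon)}\qquad\text{whenever }r_t\ge\epsilon.$$

Consider a sample path on which $\sum_t\zeta_t$ converges. We have $r_t<\epsilon$ infinitely often, for otherwise Eq. (9) would give $V_t\to-\infty$. For large $t$, let $\tau$ be the last index not exceeding $t$ with $r_\tau<\epsilon$, so that $\tau\to\infty$ as $t\to\infty$. Adding Eq. (9) from $\tau$ to $t-1$ yields

$$V_t\le\log(1+\epsilon)+2\bar\alpha_\tau|h_\tau|+\sum_{j=\tau}^{t-1}\zeta_j.$$

The last two terms tend to 0, so $\limsup_t r_t\le\epsilon$. Letting $\epsilon\downarrow0$ along a sequence shows that $r_t\to0$ almost surely. The last paragraph of the proof of Prop. 1, which does not use Assumption 2, now gives $x_k\to0$. ■

## 4 Concluding Remarks

Convergence under random and cyclic sampling follows from the single pathwise inequality (4). The sampling scheme enters in only two ways: the operator samples must average to $F$ over a block, and the path length must control the distance to each constraint set. Linear regularity is used in the error bounds, but it is not needed for almost sure convergence. The factors $m$ and $m^2$ in Section 3.2 are upper bounds, and we have not determined whether they are attained.
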